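\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bids}{\mathbf{b}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathcal{I}}

\title{Truthful Fees from Winning Bids:\\ A Logarithmic Threshold for the Block Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A blockchain records winning bids, but a Vickrey auction charges a losing one. How efficient can a dominant-strategy incentive compatible (DSIC) transaction fee mechanism be if its prices must be computed from the winning bids? We study this question for $n$ publicly named, unit-size transactions with arbitrary positive valuations and a block of size $k<n$. Welfare is the total value included, before fees.

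The answer changes abruptly at $k=\Theta(\log n)$. If $k$ is less than the harmonic number $H_n$, no deterministic DSIC mechanism guarantees any positive fraction of the optimal welfare, even if the miner may attach a tag of any fixed length to the block. If $k>6\lceil\log_3 n\rceil$, an explicit deterministic DSIC mechanism with a short tag guarantees a $1-\epsilon$ fraction, for any prescribed $\epsilon>0$. With no tag, a $1-O((\log n/k)^{1/3})$ fraction is achievable. For public lotteries over DSIC mechanisms we determine the threshold's constant. With $k\sim c\ln n$, the best guarantee tends to~1 if $c>1$, and stays bounded away from both~0 and~1 if $0<c<1$. Our mechanisms burn all fees, and so are also incentive compatible for myopic miners.
\end{abstract}

\section{Introduction}\label{s:intro}

A transaction that is left out of a block leaves no trace on the blockchain. Whatever fees the protocol charges, it must work them out from the transactions that were included. This is awkward for auction design, because the price that makes a winner bid truthfully is usually set by a loser.

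Roughgarden~\cite{R21} identifies four obstacles to designing a transaction fee mechanism (TFM):
\begin{itemize}
\item[(1)] the miner can ignore the intended allocation rule;
\item[(2)] the miner can insert fake transactions;
\item[(3)] prices can depend only on what is on-chain;
\item[(4)] the miner and the users can collude.
\end{itemize}
Obstacles (1), (2), and (4) gave rise to new incentive constraints and to a substantial literature. Obstacle~(3) has generally been sidestepped. One can charge the lowest winning bid and accept approximate truthfulness. One can post a fixed price, as in the tipless mechanism of~\cite{R21}, and give up on any worst-case welfare guarantee. Or one can change the model so that losing bids may appear in a block~\cite{CS23}.

This paper asks what obstacle~(3) costs on its own. {\em Can an exactly truthful mechanism be nearly efficient if its prices are determined by the winning bids?}

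We show that the answer depends on how the block size $k$ compares with the logarithm of the number $n$ of pending transactions. Throughout, transactions have unit size and public names, valuations are arbitrary positive numbers, and welfare is measured before fees.

Here is the reason. Suppose that the bids are on wildly different scales, so that only the highest one matters. To single it out truthfully, the mechanism must charge it a high price, and only another included bid can tell the protocol what ``high'' means. That bid needs a price of its own, and so on down to some transaction that is included for free. The block must therefore contain a {\em ladder} of bids. We prove that such a ladder has, on average, at least $H_n=1+\frac12+\cdots+\frac1n$ rungs.

The positive results rest on two further facts. First, $O(\log n)$ rungs suffice deterministically, for every ordering of the bids. Second, the ladder can be withdrawn whenever valuable transactions need its space, without harming incentives. As a result, a block that is just large enough for our ladder is already large enough for nearly optimal welfare.

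For a concrete case, take a million pending transactions, and let the miner attach to the block a tag whose length does not depend on the bids. With 14 slots, no deterministic truthful mechanism guarantees any fraction of the optimal welfare. With 79 slots, every fraction less than~1 can be guaranteed.

\subsection*{Paper Structure}

Section~\ref{s:prelim} gives the model, and Section~\ref{s:ladder} defines ladders and the ladder mechanism. Section~\ref{s:results} states and proves the results, which are summarized in Table~\ref{table:main}.

Section~\ref{ss:lower} treats blocks with $k<H_n$. Deterministic DSIC mechanisms then guarantee nothing, and lotteries over them guarantee at most an $e^{1-H_n/k}$ fraction of the optimum (Theorem~\ref{t:lower}). Section~\ref{ss:lift} turns ladders into nearly efficient mechanisms with tags (Theorem~\ref{t:lift}), and Section~\ref{ss:det} builds a deterministic ladder for every $k>6\lceil\log_3 n\rceil$ (Theorem~\ref{t:det}). Section~\ref{ss:tags} removes the tags, at a cost that vanishes as $k/\log n$ grows (Corollary~\ref{cor:untagged}). Section~\ref{ss:rand} shows that, with public randomness and no tags, the threshold for near-efficiency is asymptotically $\ln n$ (Theorem~\ref{t:rand}). Section~\ref{s:disc} discusses the assumptions and what remains open.

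\subsection*{Related Work}

\paragraph{Pricing from winning bids.}
The requirement that prices depend only on included transactions, all of which are executed, is part of the model of~\cite{R21}. That paper observes that a second-price-type auction is only approximately DSIC under this requirement. The designs studied by Lavi, Sattath, and Zohar~\cite{LSZ19}, Yao~\cite{Y18}, and Basu et al.~\cite{BEOS19} also charge the lowest winning bid, and are approximately truthful in large markets. Ferreira et al.~\cite{FMPS21} obtain welfare guarantees for posted prices that adapt over many blocks to stochastic demand. We know of no earlier mechanism in this model that is exactly DSIC and nearly efficient on every bid profile of a congested block.

\paragraph{Unconfirmed transactions.}
The closest work is that of Chung and Shi~\cite{CS23}, who allow a block to carry transactions that are not executed. One such transaction permits a Vickrey auction for the other $k-1$ slots, and hence a $1-1/k$ fraction of the optimal welfare for every~$n$. They ask whether unconfirmed transactions are needed. Their Corollary~1.5 shows that they are, for any nontrivial TFM that satisfies their weak forms of user incentive compatibility {\em and} collusion resistance. Our lower bound uses user incentives alone, and our upper bounds show that, for welfare, the need disappears once $k$ is large compared with $\log n$.

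Other impossibility theorems for TFMs rely on collusion resistance~\cite{CS23,CRS24,GY24}, or on block producers strictly preferring the intended outcome~\cite{GHR25}. We impose neither. Our conventions of a known set of users and of welfare before fees agree with those of Garimidi, Heimbach, and Roughgarden~\cite{GHR25}.

\paragraph{Information needed for payments.}
Milgrom and Segal~\cite{MS20} study auctions that learn as little as possible about the winners, which is roughly the opposite of our constraint. Babaioff, Blumrosen, and Schapira~\cite{BBS13} study the extra communication needed to determine payments. Here the scarce resource is the allocation itself: a bid can be shown to the payment rule only by awarding it a slot.

\paragraph{Techniques.}
Using Ramsey's theorem to reduce to order-based behavior goes back at least to Moran, Snir, and Manber~\cite{MSM85}, and Correa et al.~\cite{CDFS19} apply it to randomized stopping rules. Pricing at the highest earlier bid is familiar from online auctions~\cite{HKP04}. Aggarwal et al.~\cite{A+11} introduced hat puzzles as a tool for derandomizing auctions. We borrow three puzzle solutions: Berlekamp's strategy for Cheney's card trick, as described by Kleber~\cite{K02}; the folklore modular-sum strategy for guessing hats (see~\cite{BHKL08}); and the idea of making wrong guesses coincide, from Ebert's hat puzzle~\cite{EMV03}.

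\section{Preliminaries}\label{s:prelim}

\subsection{The Basic Model}

The mempool consists of unit-size transactions with public names $1,\ldots,n$ and distinct creators. A block holds at most $k$ of them, where $1\le k<n$. Valuations and bids lie in $(0,\infty)$, and utilities are quasilinear. In the terms of~\cite{R21}, we fix the on-chain history and set the miner's marginal cost to zero. We write $\log$ for $\log_2$.

\subsection{The Design Space: Winning Bids and Tags}

\begin{definition}[TFM with $\beta$-Bit Tags]\label{d:tfm}
The {\em allocation rule} maps each bid vector $\bids$ to a set $W$ of at most $k$ {\em winners} and a {\em tag} $\tau\in\{0,1\}^\beta$. Each winner is included and pays a nonnegative {\em price}, which is split between a payment to the miner and a burn. Payments and burns are functions of $W$, $(b_i)_{i\in W}$, and~$\tau$ only. Other transactions pay nothing.
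\end{definition}

A TFM is {\em untagged} if $\beta=0$; this is the design space of~\cite{R21}. It is {\em ordered} if its only tag is the order in which the winners are listed. Tags make our lower bound stronger, and they are a convenient intermediate step in our constructions.

\subsection{Incentives and Welfare}

A TFM is {\em DSIC} if truthful bidding is a dominant strategy and never gives negative utility. We use the standard characterization~\cite{M81}. A deterministic TFM is DSIC if and only if each transaction~$i$ has a threshold $\theta_i(\bids_{-i})\in[0,\infty]$ such that $i$ wins if $b_i>\theta_i$, loses if $b_i<\theta_i$, and pays $\theta_i$ whenever it wins.

A {\em randomized DSIC TFM} is a probability distribution over deterministic DSIC TFMs with a common tag length. The draw is public, so prices may depend on it.

A TFM is {\em incentive compatible for myopic miners (MMIC)} if the miner cannot increase its net revenue by changing the block or the tag, or by inserting fake transactions. If every price is burned, the miner's net revenue is zero when it complies and at most zero otherwise. All of our mechanisms burn every price, and so all are MMIC.

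\begin{definition}[Welfare Ratio]
Let $\OPT(\bids)$ be the sum of the $k$ highest bids. The {\em welfare ratio} of a DSIC TFM is
\[
\inf_{\bids}\ \frac{\E\left[\sum_{i\in W}b_i\right]}{\OPT(\bids)}.
\]
\end{definition}

No deterministic DSIC TFM has ratio exactly~1. It would have to charge the highest losing bid, which takes infinitely many values while the winning bids stay fixed. At the other extreme, the tipless mechanism has ratio~0.

\section{The Ladder Mechanism}\label{s:ladder}

\paragraph{Winners as witnesses.}
The following auction shows how winners can set each other's prices.

\begin{example}[Record Auction]\label{ex:record}
Visit the transactions in a fixed order. Include the first for free, and offer each later one a price equal to the last accepted bid. This auction is DSIC, its prices can be read from the block, and it includes a highest bid.
\end{example}

The record auction has two defects. It may need $n$ slots, although in a random order it needs only $H_n$ on average when bids are distinct. And it spends slots on low bids even when many high bids are waiting.

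\paragraph{Ladders.}
The next definition keeps the useful structure of Example~\ref{ex:record}. It adds priorities, which determine the order in which rungs give up their slots. A {\em ranking} $\pi$ is a linear order of the transactions. We write $\pi_{-i}$ for its restriction to the transactions other than~$i$, and $\pi^{\uparrow i}$ for the result of moving $i$ to the top. The {\em ground}~$\bot$ is regarded as lying below every transaction.

\begin{definition}[Ladder]\label{d:ladder}
A {\em $k$-ladder} assigns to each pair $(i,\pi_{-i})$ either nothing or an {\em offer} $(z_i,\nu_i)$. The {\em support} $z_i$ is another transaction or~$\bot$, and the {\em priority} $\nu_i$ lies in $\{1,\ldots,k-1\}$. Transaction~$i$ {\em climbs} in $\pi$ if it has an offer and is ranked above its support. For every $\pi$, we require:
\begin{itemize}
\item[(L1)] if $i$ climbs with support $z\ne\bot$, then $z$ climbs and $\nu_z>\nu_i$;
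\item[(L2)] for each $N\in\{1,\ldots,k\}$, at most $k-N$ climbers have priority at least~$N$.
\end{itemize}
The ladder {\em reaches} $\pi$ if the second-ranked transaction climbs in~$\pi$.
\end{definition}

\paragraph{Withdrawing the ladder.}
Our mechanism runs a ladder alongside a Vickrey auction with rounded bids and a small reserve price. If a winner's Vickrey price is within a bounded factor of its own bid, a short tag can describe that price. The ladder is needed only when one bid dwarfs all the others. It cannot simply be switched off in the remaining cases, because a climber could then change its own offer by changing its bid. We therefore withdraw it gradually, one priority at a time, as the number of high bids grows.

Fix $\epsilon\in(0,1)$, and let $\eta=\epsilon/2$ and $D=\lceil\log_{1+\eta}(k/\eta)\rceil$. The {\em level} of transaction~$i$ is $\ell_i=\lfloor\log_{1+\eta}b_i\rfloor$. A member of a set of transactions is {\em significant} in that set if its level is within $D$ of the highest level in the set. When no set is specified, we mean the whole mempool. Let $N_{-i}$ be the number of transactions that are significant in the mempool with $i$ removed.

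\begin{definition}[Ladder Mechanism]\label{d:mech}
Fix a $k$-ladder and $\epsilon\in(0,1)$. Let $\pi$ rank the transactions by level, with ties broken in favor of smaller names. Transaction~$i$ wins if at least one of the following holds:
\begin{itemize}
\item[(I)] $i$ climbs in $\pi$ and $\nu_i\ge N_{-i}$;
\item[(II)] $i$ is significant and among the top $k$ of $\pi$, and the ladder reaches $\pi^{\uparrow i}$.
\end{itemize}
A winner's price is the infimum of the bids with which it would have won. All prices are burned.
\end{definition}

Theorem~\ref{t:lift} shows that the winners fit in the block, and supplies the tag.

\section{Main Results: Which Block Sizes Permit Efficient DSIC TFMs?}\label{s:results}

\begin{table}[h]
\begin{center}\footnotesize
\begin{tabular}{|l|l|l|}\hline
DSIC TFMs & Ratio if $k<H_n$ (Thm.~\ref{t:lower}) & Achievable ratio\\ \hline
deterministic, tagged & 0 & $1-\epsilon$ if $k>6\lceil\log_3 n\rceil$ (Thm.~\ref{t:det})\\
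deterministic, ordered & 0 & $1-o(1)$ if $k\ge(6+\delta)\log_3 n$ (Cor.~\ref{cor:untagged})\\
deterministic, untagged & 0 & $1-O((\log n/k)^{1/3})$ (Cor.~\ref{cor:untagged})\\
randomized, untagged & at most $e^{1-H_n/k}$ & $1-o(1)$ if $k\sim c\ln n$, $c>1$ (Thm.~\ref{t:rand})\\
 & & $\Omega(1)$ if $k\sim c\ln n$, $c>0$ (Thm.~\ref{t:rand})\\ \hline
\end{tabular}
\caption{Welfare ratios. The constants $\epsilon$, $\delta$, and $c$ are fixed and positive.}\label{table:main}
\end{center}
\end{table}

\subsection{Small Blocks}\label{ss:lower}

We first show that every DSIC TFM that includes the highest bid contains something like a ladder. Number the ranks $1,\ldots,n$ from the top. In the next lemma, an interval $[m,j]$ of integers stands for a winner of rank~$m$ that would still win at rank~$j$, but at no lower rank.

\begin{lemma}[Prices Force a Ladder]\label{l:intervals}
Fix a possibly randomized DSIC TFM with $\beta$-bit tags, and a number $K>1$. Suppose that, whenever the bids are distinct elements of $X=\{K,K^2,\ldots\}$, the highest bid wins with probability at least~$\alpha$. Then for every $\xi>0$ there is a random collection $\I$ of at most $k$ intervals of $\{1,\ldots,n\}$ such that:
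\begin{itemize}
\item[(a)] $\bigl|\Pr[[m,j]\in\I]-\Pr[[j,j]\in\I]\bigr|\le2\xi$ for all $m\le j$;
\item[(b)] with probability at least $\alpha-2n^2\xi$, some subcollection of $\I$ partitions $\{1,\ldots,n\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Color each $n$-element subset of $X$ by the list of all winning probabilities under all $n!$ assignments of its elements to the transactions, rounded down to multiples of~$\xi$. There are finitely many colors. By Ramsey's theorem, some infinite set $Y=\{y_1<y_2<\cdots\}\subseteq X$ has all its $n$-element subsets of one color. Thus there is a function $f$ such that, for distinct bids from $Y$ with ranking~$\pi$, transaction~$i$ wins with probability in $[f(i,\pi),f(i,\pi)+\xi]$. Let $f_j$ be the average over all $\pi$ of the value of $f$ for the transaction of rank~$j$, and let $f_{n+1}=0$.

Fix sets $T_1,\ldots,T_n$ of positive multiples of~3, each of size $\lceil2^{n+\beta}/\xi\rceil$, with every element of $T_m$ larger than every element of $T_{m+1}$. Independently draw the deterministic TFM, a uniform ranking~$\pi$, and uniform indices $t_m\in T_m$. Give the transaction of rank $m$ the bid $y_{t_m}$. For $m\le j<n$, put $[m,j]$ in $\I$ if the transaction of rank $m$ would win by bidding $y_{t_{j+1}+1}$ and lose by bidding $y_{t_{j+1}-1}$. Put $[m,n]$ in $\I$ if it would win by bidding~$y_1$.

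Winning is monotone in one's own bid. So at most one interval starts at each rank~$m$, and none does unless rank $m$ wins. Hence $|\I|\le k$.

The bids $y_{t_{j+1}+1}$, $y_{t_{j+1}-1}$, and $y_1$ move the transaction to ranks $j$, $j+1$, and $n$, respectively. Each such move turns a uniform ranking into a uniform ranking. By monotonicity,
\begin{equation}\label{eq:marginal}
\bigl|\Pr[[m,j]\in\I]-(f_j-f_{j+1})\bigr|\le\xi ,
\end{equation}
which gives~(a). Rank $m$ wins with probability at most $f_m+\xi$, so summing~\eqref{eq:marginal} over $j\ge m$ gives
\begin{equation}\label{eq:start}
\Pr[\text{rank $m$ wins and no interval starts at $m$}]\le(n+1)\xi .
\end{equation}

We now use the restriction on prices to show that, for $m\le j<n$,
\begin{equation}\label{eq:closure}
\Pr[\,[m,j]\in\I\text{ and rank $j+1$ loses}\,]\le\xi .
\end{equation}
Condition on everything except $t=t_{j+1}$. If the event occurs, rank $m$ wins at a price in $[y_{t-1},y_{t+1}]$. These ranges are disjoint for different $t\in T_{j+1}$. But the only bid that varies with $t$ is a losing one, so the price is determined by the set of winners and the tag. The event therefore occurs for at most $2^{n+\beta}$ values of~$t$, which proves~\eqref{eq:closure}.

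With probability at least $\alpha-2n^2\xi$, rank~1 wins and none of the events in~\eqref{eq:start} and~\eqref{eq:closure} occurs. Then an interval starts at~1, and every interval ending at some $j<n$ is followed by one starting at $j+1$. This gives~(b).
\end{proof}

\begin{theorem}[The Harmonic Barrier]\label{t:lower}
Suppose that $k<H_n$, and allow tags of any finite length. Every deterministic DSIC TFM has welfare ratio~0. Every randomized DSIC TFM has welfare ratio at most $e^{1-H_n/k}$.
\end{theorem}

\begin{proof}
Fix $K>1$. Let $\alpha$ be the infimum, over vectors of distinct bids from~$X$, of the probability that the highest bid wins. Take $\I$ from Lemma~\ref{l:intervals}. Let $d=H_n/k-1>0$, and give $[m,j]$ the length $h(m,j)=\frac1m+\cdots+\frac1j$.

The number $h(m,j)$ is the expectation of the $m$th largest of $j$ independent exponential variables of mean~1. Each such variable $Q$ has $\E[(Q-d)^+]=e^{-d}$. By Jensen's inequality,
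\begin{equation}\label{eq:jensen}
\sum_{m=1}^j (h(m,j)-d)^+\le je^{-d}.
\end{equation}
Define
\[
Z=\sum_{[m,j]\in\I}\left((h(m,j)-d)^+-e^{-d}\right).
\]
Grouping terms by $j$ and using~\eqref{eq:jensen} with part~(a) of the lemma gives $\E[Z]\le O(\xi)$, where the constant depends only on~$n$.

On the other hand, $Z\ge-ke^{-d}$ always. If a subcollection of $\I$ partitions $\{1,\ldots,n\}$, its lengths sum to $H_n$, and so $Z\ge H_n-kd-ke^{-d}=k-ke^{-d}$. Part~(b) now gives
\[
(\alpha-2n^2\xi)k-ke^{-d}\le O(\xi).
\]
Letting $\xi\to0$ shows that $\alpha\le e^{-d}<1$. For a deterministic TFM, $\alpha\in\{0,1\}$, and hence $\alpha=0$.

On these bid vectors, every bid other than the highest is at most $\OPT/K$. The welfare ratio is therefore at most $\alpha+k/K$. Let $K\to\infty$.
\end{proof}

Call a deterministic TFM {\em anonymous} if permuting distinct bids permutes the winners accordingly. The same argument shows that deterministic mechanisms must make use of names, whatever the block size.

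\begin{corollary}[Anonymous TFMs]
For all $k<n$, every deterministic anonymous DSIC TFM has welfare ratio~0, even with tags.
\end{corollary}

\begin{proof}
Suppose that the ratio is positive, and choose $K$ so large that the highest bid always wins on distinct bids from~$X$. Run the proof of Lemma~\ref{l:intervals} with $\xi=1/2$. On distinct bids from~$Y$, the winners depend only on the ranking, and so by anonymity the set of winning ranks is fixed. Let $j+1$ be the first losing rank; then $1\le j<n$. The event in~\eqref{eq:closure} with $m=1$ has probability~1, a contradiction.
\end{proof}

\begin{remark}[Non-Truthful Dominant Strategies]
The definition of DSIC in~\cite{R21} allows dominant strategies other than truthful bidding. Composing a TFM with individually rational dominant strategies gives a truthful TFM whose prices depend only on the winners' valuations and the tag. Theorem~\ref{t:lower} therefore covers these mechanisms too.
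\end{remark}

\subsection{From Ladders to Mechanisms}\label{ss:lift}

A {\em support list} marks some of the winners that climb and gives the support of each, where every such support is a winner or~$\bot$. Given the block, a support list can be written with $k\lceil\log(k+2)\rceil$ bits.

\begin{theorem}[Ladders Yield Efficient TFMs]\label{t:lift}
For every $k$-ladder and $\epsilon\in(0,1)$, the ladder mechanism is a DSIC and MMIC TFM whose tag consists of a support list and $O(\log(n/\epsilon))$ further bits. If the ladder is drawn from a distribution that reaches each fixed ranking with probability at least~$\alpha$, then the welfare ratio is at least $(1-\epsilon)\alpha$.
\end{theorem}

\begin{proof}
{\em Incentives.} Transaction $i$ is ranked above transaction $z$ if and only if $\ell_i\ge\ell_z+\mathbf{1}[i>z]$. The offer to~$i$, the number $N_{-i}$, and the ranking $\pi^{\uparrow i}$ depend only on $\bids_{-i}$. Each of (I) and (II) therefore says that $b_i$ is at least some threshold. The threshold for~(I) is $0$, $\infty$, or $(1+\eta)^{\ell_z+\mathbf{1}[i>z]}$, where $z$ is the support of~$i$. The threshold for~(II) is $\infty$ or $(1+\eta)^{e_i}$, where
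\begin{equation}\label{eq:exponent}
e_i=\max\{\ell_y-D,\ \ell_x+\mathbf{1}[i>x]\}
\end{equation}
and $y$ and $x$ are the first and $k$th transactions of $\pi_{-i}$. The price is the smaller of the two thresholds, so the mechanism is DSIC.

{\em Feasibility.} Let $N\ge1$ be the number of significant transactions. Then $N_{-i}\ge N-1$ for all~$i$, and $N_{-i}=N$ if $i$ is not significant. If $N>k$, then (I) never holds, and (II) admits at most $k$ transactions. If $N\le k$, then every insignificant winner is a climber of priority at least~$N$. By~(L2) there are at most $k-N$ of these, and so at most $k$ winners in all.

{\em Prices from the block.} Say that a winner has type~I if its threshold for~(I) is strictly the smaller, and type~II otherwise. A winner satisfies the condition of its type.

Let $i$ have type~I and support $z\ne\bot$. Since $z$ is not ranked first, removing it leaves the highest level unchanged. By~(L1), $z$ climbs and
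\[
N_{-z}\le N\le N_{-i}+1\le\nu_i+1\le\nu_z .
\]
So $z$ wins. The support list of the type~I winners thus determines their prices.

Let $i$ have type~II. In~\eqref{eq:exponent}, $x$ is then the $(k+1)$th transaction of~$\pi$, and $y$ is the first unless $i$ is. Hence $e_i$ takes one value for the top transaction and at most two for the rest, according to whether $i>x$. The tag records the names of $x$ and of the top transaction, together with these at most three exponents. Each exponent is written as the name of a winner and an offset in $\{-2D,\ldots,1\}$ from that winner's level.

To see that this is possible, note that $\ell_y-D\le e_i\le\min\{\ell_i,\ell_y+1\}$. If $\ell_i\le\ell_y+D$, then $e_i-\ell_i\in[-2D,0]$, and $i$ itself serves. Otherwise $i$ is ranked first and $N_{-y}=1$. By~(II) the ladder reaches $\pi^{\uparrow i}=\pi$, so $y$ climbs and wins by~(I). Since $e_i-\ell_y\in[-D,1]$, the winner $y$ serves. All of this takes $O(\log n+\log D)=O(\log(n/\epsilon))$ bits. For blocks and tags that the allocation rule never produces, set all prices to zero.

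{\em Welfare.} The top $k$ transactions of $\pi$ have total value at least $\OPT/(1+\eta)$. An insignificant bid is less than $(1+\eta)^{-D}\max_j b_j\le\eta\,\OPT/k$. The significant transactions among the top $k$ therefore have total value at least $(1-2\eta)\OPT=(1-\epsilon)\OPT$. Each of them satisfies~(II) with probability at least~$\alpha$.
\end{proof}

\subsection{Deterministic TFMs for Large Blocks}\label{ss:det}

We build ladders from the bottom up. Each stage tries to select a highly ranked member of the current {\em field} $S$ of transactions. The difficulty is that whether a member is selected must not depend on its own rank within~$S$.

\begin{definition}[Stage Rule]
For each nonempty field $S$, a {\em stage rule} specifies an integer $u\in\{1,\ldots,|S|\}$ and, for each $u$-element set $U\subseteq S$, a set $\Lambda(U)\subseteq U$ of {\em leaders}. Given a ranking, $i\in S$ is {\em selected} if $i\in\Lambda(V_i\cup\{i\})$, where $V_i$ consists of the top $u-1$ members of $S\setminus\{i\}$. The rule has {\em width} $w\ge1$ if it never selects more than $w$ members of a field.
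\end{definition}

Given a ranking, let $U^*$ be the top $u$ members of~$S$, and let $V^*$ be the top $u-1$. The selected set is
\begin{equation}\label{eq:selected}
\Lambda(U^*)\ \cup\ \{x\in S\setminus U^* : x\in\Lambda(V^*\cup\{x\})\}.
\end{equation}
A stage rule of width $w$ defines the following procedure. Start with $S=\{1,\ldots,n\}$, $A=\emptyset$, and the {\em rung} $r=\bot$. While $S\ne\emptyset$ and $|A|<k-w$, run a stage:
\begin{enumerate}
\item Give every selected transaction the offer $(r,\,k-w-|A|)$. Then add these transactions to~$A$.
\item If $\Lambda(U^*)=\emptyset$, stop. Otherwise, replace $r$ by the lowest member of $\Lambda(U^*)$, or by the second-highest member of $A$ if that exists and is higher.
\item Replace $S$ by the members of $S\setminus A$ that are above~$r$.
\end{enumerate}
The field always lies above the rung, so the rung only rises. Each new field is contained in $U^*\setminus\Lambda(U^*)$. At the start of every stage, at most one member of $A$ is above the rung.

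\begin{lemma}[Stage Rules Yield Ladders]\label{l:stages}
The offers made by this procedure form a $k$-ladder. Its climbers in a ranking are the members of the final set~$A$.
\end{lemma}

\begin{proof}
Suppose that $i$ is selected under $\pi$ in stage~$t$, with support~$z$. Let $\pi'$ be obtained by moving $i$ to any other position above~$z$. We claim by induction that each stage before $t$ produces the same $A$, $r$, and $S$ under both rankings.

Consider such a stage, and let $y$ be the lowest member of $U^*$ under~$\pi$. The rung that the stage produces under $\pi$ is at or above~$y$, and at or below~$z$. Hence $i$ is above both $y$ and that rung in both rankings. The sets $U^*$ and $V^*$ are therefore unchanged, and by~\eqref{eq:selected} so is the selected set. Since $i\notin A$, the order on $A$ is unchanged, and so is the new rung. Since $i$ is above it in both rankings, the new field is unchanged. This proves the claim.

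In stage $t$, the set $V_i$ does not depend on the position of~$i$. So $i$ is selected under $\pi'$ with the same offer. It follows that, for fixed $\pi_{-i}$, either $i$ is never selected, or it has a single offer (the one it gets when ranked first) and is selected exactly when it is above that offer's support.

A support other than $\bot$ was selected in an earlier stage, which began with a smaller~$|A|$. This gives~(L1). Climbers of priority at least $N$ come from stages that began with $|A|\le k-w-N$, so there are at most $k-N$ of them. This gives~(L2).
\end{proof}

The next rule uses the arithmetic of Berlekamp's card trick~\cite{K02}.

\begin{definition}[Card-Trick Rule]
Let $m=|S|$. If $m\le6$, set $u=m$ and $\Lambda(S)=S$. Otherwise, set $u=\lceil(m+1)/3\rceil$ and identify $S$ with $\{0,\ldots,m-1\}$ in order of name. For $U=\{x_0<\cdots<x_{u-1}\}$, let
\[
\Lambda(U)=\Bigl\{x_j : \sum_{x\in U}x-j\equiv 0\text{ or }1 \pmod u\Bigr\}.
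\]
\end{definition}

\begin{lemma}[The Card-Trick Rule]\label{l:card}
The card-trick rule has width~6. Unless the bound on $|A|$ stops the procedure, it empties any field of size at most $m$, where $m\ge2$, within $\lceil\log_3 m\rceil$ stages. It never removes the second-ranked transaction of the mempool from the field without selecting it.
\end{lemma}

\begin{proof}
A field of size at most~6 is selected in full, so consider one of size $m\ge7$. Every $U$ has exactly two leaders. Fix a set $V$ of size $u-1$. If $x\notin V$ has index $j$ in $V\cup\{x\}$, then $x-j$ is its index in $S\setminus V$. So $x$ is a leader of $V\cup\{x\}$ exactly when its index in $S\setminus V$ lies in one of two residue classes modulo~$u$, which are determined by $\sum_{v\in V}v$. Since $|S\setminus V|=m-u+1\le2u$, at most four such $x$ exist. By~\eqref{eq:selected}, at most six transactions are selected.

The new field has size at most $u-2<m/3$. After $\lceil\log_3m\rceil-1$ stages at most three transactions remain, and one more stage selects them. Finally, because there are two leaders, the new rung is the second-highest member of~$A$. A transaction that is removed without being selected thus has two others above it.
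\end{proof}

\begin{theorem}[Logarithmic Blocks Suffice]\label{t:det}
Suppose that $k>6\lceil\log_3n\rceil$. For every $\epsilon\in(0,1)$, there is a deterministic DSIC and MMIC TFM with welfare ratio at least $1-\epsilon$ and tags of length
\[
O\left(\log n\cdot\log\frac{k}{\log n}+\log\frac1\epsilon\right).
\]
\end{theorem}

\begin{proof}
Use the card-trick rule with $w=6$, and let $a=6\lceil\log_3n\rceil$. As long as the field is nonempty, $|A|\le a-6<k-6$, so the procedure empties the field. By Lemmas~\ref{l:stages} and~\ref{l:card}, we obtain a $k$-ladder that reaches every ranking and never has more than $a$ climbers. Apply Theorem~\ref{t:lift}. It remains to compress the support list.

The {\em span} of a climber $i$ is the set of transactions above its support and at or below~$i$. Each transaction $t$ lies in at most seven spans. Indeed, consider the last stage that begins with the rung below~$t$. Later stages contribute no span containing~$t$, and this stage contributes at most six. Earlier stages contribute at most one, because at most one of their climbers is above that rung.

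Spans are intervals of the ranking, so we can color the climbers with seven colors such that spans of one color are disjoint. Label each climber on the support list with its color. Label each of their supports with the set of colors of the listed climbers that it supports. The support of a listed climber is then the highest winner strictly below it whose set contains its color, or $\bot$ if there is none.

The block determines the relative ranking of the winners, so the labels determine the list. At most $2a$ winners are labeled, each with $O(1)$ bits. Identifying them and giving their labels takes $O(a\log(2k/a))$ bits.
\end{proof}

\subsection{Removing the Tags}\label{ss:tags}

A tag can be conveyed by the choice of winners. A deterministic mechanism must do this with care, since the transactions that it sets aside for the purpose may be the most valuable ones.

\begin{lemma}[Tag Removal]\label{l:remove}
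Let $M$ be a DSIC TFM with $\beta$-bit tags, block size $k-s$, and welfare ratio~$\rho$. Each of the following gives a DSIC and MMIC TFM for $n$ transactions and block size~$k$. In (a) and (b), it is deterministic if $M$ is.
\begin{itemize}
\item[(a)] If $M$ has $n-s$ transactions and $s=g^2\lceil\beta/\log g\rceil$ for an integer $g\ge2$, there is an untagged TFM with ratio at least $\min\{1-1/g,\ \rho(1-s/k)\}$.
\item[(b)] If $M$ has $n-s$ transactions and $s!\ge2^\beta$, there is an ordered TFM with ratio at least $\rho(1-s/k)$.
\item[(c)] If $M$ has $n-P$ transactions and $\binom Ps\ge2^\beta$, there is a randomized untagged TFM with ratio at least $\rho(1-s/k)(1-P/n)$.
\end{itemize}
\end{lemma}

\begin{proof}
In each case we set aside some transactions, called {\em flags}, run $M$ on the others, and burn all prices. The tag of $M$ does not depend on the flags' bids. The welfare of $M$ is at least $\rho(1-s/k)$ times the sum of the $k$ highest non-flag bids.

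For~(b), the flags are the first $s$ transactions. All are included for free, and their order encodes the tag. For~(c), the flags are a uniformly random set of $P$ transactions. The tag is encoded by which $s$ of them are included, again for free. Each transaction of an optimal block is a flag with probability $P/n$.

For~(a), the flags are the first $s$ transactions. Write the tag as $\lceil\beta/\log g\rceil$ symbols from $\mathbb{Z}_g$. Each symbol $\sigma$ gets its own fixed $g\times g$ array of flags, with rows and columns indexed by $\mathbb{Z}_g$. Let $h_j$ be the column of the lowest bid in row~$j$, with ties broken by name. The {\em suspect} of row $j$ is the flag in column
\[
j-\sigma-\sum_{j'\ne j}h_{j'} .
\]
Every other flag is included for free. A suspect is included unless it is the lowest in its row, and it then pays the lowest of the other bids in that row. The identity of a row's suspect does not depend on the bids in that row, so this is DSIC.

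The suspect of row $j$ is excluded exactly when $j=\sigma+\sum_{j'}h_{j'}$. This holds for exactly one row. The block reveals that row and its $h_j$, from the position of the missing flag. It reveals every other $h_{j'}$, because the other rows are complete. It therefore reveals~$\sigma$, all the suspects, and their prices. The excluded flag is the lowest of its row, so it carries at most a $1/g$ fraction of the array's value. The ratio follows, since $\OPT$ is at most the total value of the flags plus the sum of the $k$ highest other bids.
\end{proof}

\begin{corollary}[Deterministic TFMs Without Tags]\label{cor:untagged}
\mbox{}
\begin{itemize}
\item[(a)] For all $k<n$, there is a deterministic, untagged, DSIC and MMIC TFM with welfare ratio $1-O((\log n/k)^{1/3})$.
\item[(b)] Fix $\delta>0$. For all large $n$ and all $k$ with $(6+\delta)\log_3n\le k<n$, there is a deterministic, ordered, DSIC and MMIC TFM with welfare ratio $1-O(1/\log k)$.
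\end{itemize}
\end{corollary}

\begin{proof}
Let $\lambda=k/\log n$ and $\epsilon=1/k$. Tags of length $\beta=O(\log n\cdot\log\lambda)$ suffice in Theorem~\ref{t:det}, also when it is applied with fewer transactions and slots.

Part~(a) is vacuous unless $\lambda$ exceeds a large constant. In that case take $g=\lfloor\lambda^{1/3}\rfloor$ in Lemma~\ref{l:remove}(a). Then $s=O(g^2\log n)=O(k\lambda^{-1/3})$ and $k-s>6\lceil\log_3n\rceil$. So Theorem~\ref{t:det} supplies~$M$, and the ratio is $1-O(\lambda^{-1/3})$.

For part~(b), $\beta=O(k)$, so $s=O(k/\log k)$ suffices in Lemma~\ref{l:remove}(b). Again $k-s>6\lceil\log_3n\rceil$ once $n$ is large.
\end{proof}

\subsection{Randomized TFMs}\label{ss:rand}

With public randomness, the constant in Theorem~\ref{t:lower} is exact. Below the threshold, moreover, a constant fraction of the welfare survives at every logarithmic block size.

\begin{lemma}[Random Ladders]\label{l:random}
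Let $n\to\infty$ with $k/\ln n\to c\in(0,\infty)$. There are distributions over $k$-ladders that reach each fixed ranking with probability
\begin{itemize}
\item[(a)] $1-o(1)$, if $c>1$;
\item[(b)] at least $e^{-3R}$ for all large $n$, where $R=\lceil e^{4/c}\rceil$, if $c\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
We draw a stage rule, independently for each field, and apply Lemma~\ref{l:stages}. Fix a ranking.

(a) Take $w=6$. On a field of size more than~$k$, let $u=|S|$ and choose one uniformly random leader, which is then the only transaction selected. On smaller fields, use the card-trick rule.

Ignore the bound on $|A|$ for the moment. Each single-leader stage replaces the field by the transactions above a uniformly random member. The number of these stages is thus stochastically dominated by the number of records in a random permutation of $n$ elements, which has mean $H_n$ and variance at most~$H_n$. The card-trick stages select $O(\log k)$ transactions. Since $c>1$, Chebyshev's inequality shows that, with probability $1-o(1)$, the field is emptied before the bound on $|A|$ matters.

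The last single-leader stage is the first one whose leader is among the top $k+1$ transactions, and that leader is uniform among them. With probability $1-1/(k+1)$, then, no such stage selects the top transaction. In that case the second-ranked transaction is either selected or still in the field when the card-trick stages begin. Lemma~\ref{l:card} completes the proof.

(b) Take $w=\lfloor k/2\rfloor$ and $\gamma=8R/k$. On fields of size at most $k^2$, use the card-trick rule. On a field of size $m>k^2$, let $u=\lceil m/R\rceil$ and proceed as follows.
\begin{itemize}
\item Mark each $(u-1)$-element subset of $S$ independently with probability~$\gamma$.
\item Each $u$-element set $U$ independently {\em nominates} a uniformly random $j\in U$ among those for which $U\setminus\{j\}$ is marked, if there are any.
\item The {\em load} of a $(u-1)$-element set $V$ is the number of $x\in S\setminus V$ such that $V\cup\{x\}$ nominates~$x$.
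\item Set $\Lambda(U)=\{j\}$ if $U$ nominates $j$ and $U\setminus\{j\}$ has load less than~$w$. Otherwise set $\Lambda(U)=\emptyset$.
\end{itemize}
By~\eqref{eq:selected}, the rule has width $w$ for large~$n$.

Call a stage on a large field {\em good} if $V^*$ is unmarked and $U^*$ has a leader other than the top transaction. A good stage selects only that leader and shrinks the field by a factor of at least~$R$. A stage can fail to be good in four ways. The set $V^*$ is marked with probability~$\gamma$. The set $U^*$ nominates no one with probability $(1-\gamma)^u\le e^{-8k}$. By symmetry, it nominates the top transaction with probability at most $1/u\le R/k^2$. Finally, it may nominate some $j$ such that $V=U^*\setminus\{j\}$ has load at least~$w$.

To bound the last probability, condition on the marks of the subsets of $U^*$ and on the nominee~$j$. For $x\in S\setminus U^*$, the $(u-1)$-element subsets of $V\cup\{x\}$ other than $V$ all contain~$x$. They are therefore not subsets of~$U^*$, and they are different for different~$x$. So the events that $V\cup\{x\}$ nominates $x$ are independent, and each has probability
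\[
\E\left[\frac{1}{1+\mathrm{Bin}(u-1,\gamma)}\right]\le\frac1{\gamma u}.
\]
The expected number that occur is at most $R/\gamma=k/8$. By a Chernoff bound, at least $w-1\ge k/4$ of them occur with probability at most $e^{-k/24}$.

For large $n$, each stage on a large field is thus good with probability at least $1-9R/k$, conditional on the earlier stages. At most $\lceil\log_Rn\rceil\le0.3k$ good stages bring the field down to size at most~$k^2$. All stages on large fields are therefore good with probability at least $(1-9R/k)^{0.3k}\ge e^{-3R}$. In that event each of their leaders becomes the rung, so the second-ranked transaction is selected or stays in the field. Also $|A|\le0.3k+O(\log k)<k-w$ throughout. Lemma~\ref{l:card} again completes the proof.
\end{proof}

\begin{theorem}[The Randomized Threshold Is $\ln n$]\label{t:rand}
Let $n\to\infty$ with $k/\ln n\to c\in[0,\infty]$. Let $\rho(n,k)$ be the supremum of the welfare ratios of randomized, untagged, DSIC and MMIC TFMs.
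\begin{itemize}
\item[(a)] If $c>1$, then $\rho(n,k)\to1$.
\item[(b)] If $0<c\le1$, then $\exp(-3\lceil e^{4/c}\rceil)-o(1)\le\rho(n,k)\le e^{1-1/c}+o(1)$.
\item[(c)] If $c=0$, then $\rho(n,k)\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{t:lower} (the one for $c=1$ is trivial), and the case $c=\infty$ follows from Corollary~\ref{cor:untagged}(a). For $0<c<\infty$, combine Lemma~\ref{l:random} with Theorem~\ref{t:lift}, taking $\epsilon=1/k$. The tags have length $\beta=O(k\log k+\log n)=O(\log n\log\log n)$.

Now apply Lemma~\ref{l:remove}(c) with $P=\lfloor\sqrt n\rfloor$ and $s=\lceil3\beta/\log n\rceil=O(\log\log n)$. For large~$n$ we have $\binom Ps\ge(P/s)^s\ge n^{s/3}\ge2^\beta$. Replacing $(n,k)$ by $(n-P,k-s)$ does not change~$c$, and the factor $(1-s/k)(1-P/n)$ tends to~1.
\end{proof}

\section{Discussion}\label{s:disc}

\paragraph{Bounded bids.}
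Theorem~\ref{t:lower} concerns one mechanism, with one tag length, that must handle bids of every scale. If bids are known to lie in $[1,B]$, a tag of $O(\log n+\log(2+\epsilon^{-1}\log B))$ bits can give the name and rounded value of the highest losing bid, and no ladder is needed. The Ramsey argument gives no useful estimate of the range at which the barrier appears, so it should not be read as a limit on deployed protocols with fixed-width bids. The positive results need no assumption on the range or precision of bids.

\paragraph{Truthfulness in expectation.}
Our randomized mechanisms remain truthful after the coins are revealed, and the barrier depends on this requirement. Suppose instead that the miner flips trusted coins after the bids arrive. It could include the top $k$ bids and use the tag to charge each winner either its own bid or nothing, with the probabilities chosen so that the expected price is the Vickrey price. Randomized payments have been used in a similar way to overcome other informational limits~\cite{BKS15}.

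\paragraph{Burning and collusion.}
Our mechanisms leave the miner indifferent among blocks of real transactions, as does the tipless mechanism when its tip equals the marginal cost. Garimidi, Heimbach, and Roughgarden~\cite[Theorem~3.1]{GHR25} show that their stricter notion of producer incentives, together with DSIC, forces a welfare ratio of zero. We claim no resistance to collusion, and no guarantee for welfare net of burned fees.

\paragraph{Open questions.}
For deterministic TFMs with tags, the supremum of the welfare ratios is~0 when $k<H_n$ and~1 when $k>6\lceil\log_3n\rceil\approx5.5\ln n$. We do not know what happens in between. In particular, is the supremum ever strictly between 0 and~1? For deterministic untagged TFMs, we prove that the ratio tends to~1 only when $k/\log n\to\infty$, and a fixed multiple of $\log n$ may suffice. Finally, our tag removal in Lemma~\ref{l:remove}(a) and~(c) relies on the protocol knowing which names are in the mempool. It would be useful to drop that assumption, and to allow transactions of different sizes.

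\end{document}
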